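# Relative Weak Convexity and the Distance to Sharp Minimizers: An Integral Test and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sharp weakly convex function, the distance to the set of minimizers is again weakly convex near that set. We ask for which kernels *relative* weak convexity is inherited in this way. Any convex reference function is allowed for the distance, so the question is whether it is a difference of convex functions (DC). Let $\Lambda_h(t)$ be the one-dimensional Hausdorff content of the set where the curvature of the kernel $h$ exceeds $t$. For $1\le q<2$, we prove that the $q$-th power of the distance is DC whenever $\int_1^\infty t^{1-q}\Lambda_h(t)\,dt<\infty$. In every dimension $n\ge3$, no weaker bound on $\Lambda_h$ suffices. For $1<p<2$, the kernel $\|x\|^p$ always gives a DC distance, whereas for $\sum_i|x_i|^p$ and $n\ge3$ every power below two can fail to be DC. As a consequence, the distance to the graph of a DC function of two variables need not be DC. This answers questions of Fu, Pokorný and Rataj and of Pokorný and Zajíček in the negative.

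**Keywords** Relatively weakly convex functions · Sharpness error bound · Distance function · DC functions · WDC sets

**Mathematics Subject Classification** 49J52 · 26B25 · 90C26 · 52A30

## 1 Introduction

We study the solution set of the problem
$$\min_{x\in X} f(x)\tag{1.1}$$
in the following setting.

**Assumption 1.1 (Basic assumptions).**

- **(a)** $h$ is a Legendre kernel on $\mathbb R^n$, and $X\subseteq\operatorname{int}\operatorname{dom}h$ is a compact convex set with more than one point.
- **(b)** $f:X\to\mathbb R$ is continuous and $\rho$-weakly convex relative to $h$ for some $\rho>0$, i.e., $f+\rho h$ is convex on $X$.
- **(c)** $f$ is sharp with constant $\mu>0$, i.e., $\mu\operatorname{dist}(x;\mathcal X^*)\le f(x)-f^*$ for all $x\in X$. Here $\mathcal X^*$ is the solution set of (1.1) and $f^*$ is its optimal value.

Relative weak convexity is used in the analysis of mirror descent and Bregman proximal methods; see, e.g., [9,15]. Rahimi and Ahookhosh [14] combined it with sharpness and extended the subgradient theory of [5] to this class. Their error bound, their neighborhood free of saddle points, and their convergence estimates are all expressed through $\operatorname{dist}(\cdot;\mathcal X^*)$.

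For the Euclidean kernel, this function belongs to the same class as the objective. The solution set has positive reach, and its distance function is weakly convex near it; cf. [3,4,6]. The distance is therefore a canonical objective for the given solution set, and it can serve as an exact penalty without leaving the class. For other kernels, we allow the distance to use any finite convex reference function, as the definition in [14] permits. Remark 3.3 shows why nonsmooth ones must be admitted. This leads to our question:

> *For which kernels $h$ does Assumption 1.1 force $\operatorname{dist}(\cdot;\mathcal X^*)$ to be weakly convex relative to some convex function, that is, to be DC?*

The squared distance to any nonempty closed set is DC [1], but the distance itself need not be; see [2,12]. The closest earlier work concerns WDC sets, which were introduced in [11] as a generalization of sets of positive reach. Fu, Pokorný and Rataj [7] asked whether the distance to a WDC set is always a DC aura (Definition 2.3). Pokorný and Zajíček proved this in the plane [13]. They also showed that the distance to a graph is DC for DC functions of one variable and for semiconcave functions of several variables, and they left general DC functions open [12]. To our knowledge, both problems have remained open for $n\ge3$, and the role of the kernel has not been studied.

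### 1.1 Contribution

The paper has three main results.

**(i) Characterization of the solution sets.** A closed set is the solution set of a problem satisfying Assumption 1.1 exactly when it obeys a Bregman version of Federer's inequality (Theorem 3.1). Such sets are WDC, so in the plane the answer is positive for every kernel by [13] (Corollary 3.2).

**(ii) An exact integral test.** Let $1\le q<2$, and let $\Lambda_h$ be the curvature profile of Definition 2.1. If
$$\int_1^\infty t^{1-q}\Lambda_h(t)\,dt<\infty,\tag{1.2}$$
then $\operatorname{dist}^q(\cdot;\mathcal X^*)$ is DC (Theorem 4.3). For $n\ge3$, every positive nonincreasing bound on $\Lambda_h$ for which the integral diverges admits a counterexample (Theorem 4.6).

**(iii) Counterexamples for standard kernels.** We answer the question for all sums of powers of block norms with exponents in $(1,2]$ (Theorem 4.7). The negative cases settle the problems of [7,12] in every dimension $n\ge3$. They also show that the exponent two in [1] cannot be lowered even for DC graphs (Corollary 4.8). All kernels in our counterexamples have Hölder continuous gradients on $X$, so the Bregman growth condition of [14] holds as well.

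### 1.2 Organization

Section 2 fixes notation and collects some tools. Section 3 describes the solution sets. Section 4 contains the integral test and the counterexamples, and Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis, $\mathbb B(x;r)$ for the open ball, and $t_+=\max\{t,0\}$. For a nonempty set $S$, we put $d_S=\operatorname{dist}(\cdot;S)$ and denote the set of points of $S$ nearest to $x$ by $\operatorname{proj}_S(x)$. A unit vector $v$ is a *unit proximal normal* to $S$ at $y\in S$ if $\mathbb B(y+rv;r)\cap S=\emptyset$ for some $r>0$. We use Asplund's convex function [1]
$$\psi_S(x):=\sup_{y\in S}\Big\{\langle x,y\rangle-\tfrac12\|y\|^2\Big\}=\tfrac12\big(\|x\|^2-d_S^2(x)\big).\tag{2.1}$$

### 2.2 Bregman distance and curvature profile

A Legendre kernel is a proper, lsc, essentially smooth convex function that is strictly convex on the interior of its domain. In particular, it is $C^1$ there. Its Bregman distance is
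$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$
Since $\nabla h$ is uniformly continuous on $X$, we have $D_h(x,y)=o(\|x-y\|)$ uniformly for $x,y\in X$.

**Definition 2.1 (Curvature profile).** The *curvature* of $h$ at $y\in X$ and the *curvature profile* of $h$ on $X$ are
$$\Theta_h(y):=\sup_{x\in X\setminus\{y\}}\frac{D_h(x,y)}{\|x-y\|^2}\in(0,\infty],\qquad \Lambda_h(t):=\mathcal H^1_\infty\big(\{y\in X:\Theta_h(y)>t\}\big).$$
Here $\mathcal H^1_\infty(S)$ is the infimum of $\sum_i\operatorname{diam}U_i$ over all countable covers of $S$ by open sets $U_i$.

The function $\Lambda_h$ is nonincreasing and at most $\operatorname{diam}X$. It vanishes for large $t$ if $\nabla h$ is Lipschitz on $X$.

**Example 2.2 (Radial power kernel).** Let $h=\|\cdot\|^p$ with $1<p<2$. For $y\ne0$, concavity of $t\mapsto t^{p/2}$ gives
$$\|x\|^p\le\|y\|^p+\tfrac p2\|y\|^{p-2}\big(\|x\|^2-\|y\|^2\big),$$
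i.e., $D_h(x,y)\le\frac p2\|y\|^{p-2}\|x-y\|^2$. Hence $\Lambda_h(t)\le2t^{-1/(2-p)}$, and (1.2) holds with $q=1$.

### 2.3 DC functions

A function on an open convex set is *DC* if it is the difference of two finite convex functions. By Hartman [8], a locally DC function on $\mathbb R^n$ is DC.

**Definition 2.3 (WDC set [7,11]).** A compact set $A$ is *WDC* if $A=g^{-1}(0)$ for a coercive DC function $g:\mathbb R^n\to[0,\infty)$ with the following property: for some $\varepsilon>0$, all Clarke subgradients of $g$ at points where $0<g<\varepsilon$ have norm at least $\varepsilon$. Such a function $g$ is a *DC aura* of $A$.

**Fact 2.4 (Local test for convexity).** *Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. Suppose that for each $x$, some affine function equals $\varphi$ at $x$ and lies below $\varphi$ near $x$. Then $\varphi$ is convex.*

*Proof.* Restrict $\varphi$ to a segment and subtract its chord. Suppose that the result has a positive maximum, and take the last maximizer, which is an interior point. The local affine minorant there must be constant. All nearby points are then maximizers as well, a contradiction. ∎

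**Fact 2.5 (DC functions along curves).** *Let $\varphi$ be DC on an open convex set $U$, and let $\gamma:[0,a]\to U$ have a Lipschitz derivative. Then the absolute values of the jumps of $(\varphi\circ\gamma)'$ have a finite sum.*

*Proof.* Let $\gamma'$ be $M$-Lipschitz. A finite convex function $G$ on $U$ is $L$-Lipschitz on the convex hull of the curve for some $L$. Since
$$\Big\|\gamma\big(\tfrac{s+t}2\big)-\tfrac{\gamma(s)+\gamma(t)}2\Big\|\le\tfrac M8(s-t)^2,$$
the function $s\mapsto G(\gamma(s))+\frac{LM}2s^2$ is midpoint convex, hence convex. Thus $\varphi\circ\gamma$ is a difference of two Lipschitz convex functions, whose one-sided derivatives are bounded and monotone. ∎

## 3 Solution sets of sharp relatively weakly convex problems

We first determine which sets occur as $\mathcal X^*$. For the Euclidean kernel, condition (c) below is Federer's description of positive reach [6], and the theorem parallels Bangert's [3]. For general $h$, condition (c) is a uniform version of the relative prox-regularity of [10], applied to an indicator function.

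**Theorem 3.1 (Characterization of solution sets).** *Let $h$ and $X$ satisfy Assumption 1.1(a), and let $A\subseteq X$ be nonempty and closed. The following are equivalent.*

**(a)** *$A=\mathcal X^*$ for some $f$ satisfying Assumption 1.1.*

**(b)** *There is $\kappa>0$ such that, for all $y,y'\in A$, $t\in[0,1]$ and $z=(1-t)y+ty'$,*
$$d_A(z)\le\kappa\big((1-t)D_h(y,z)+tD_h(y',z)\big).\tag{3.1}$$

**(c)** *There is $\kappa>0$ such that, for all $y,y'\in A$ and every unit proximal normal $v$ to $A$ at $y$,*
$$\langle v,y'-y\rangle\le\kappa D_h(y',y).\tag{3.2}$$

*Under (a), both inequalities hold with $\kappa=\rho/\mu$.*

*Proof.* (a)⇒(b). The bracket in (3.1) equals $(1-t)h(y)+th(y')-h(z)$. By convexity of $f+\rho h$, the gap $f(z)-f^*$ is at most $\rho$ times this quantity. Sharpness gives (3.1).

(b)⇒(c). Let $\mathbb B(y+rv;r)$ miss $A$. As $t\downarrow0$,
$$d_A(z)\ge r-\|z-y-rv\|=t\langle v,y'-y\rangle+o(t),$$
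while the bracket in (3.1) equals $tD_h(y',y)+o(t)$. Dividing by $t$ gives (3.2).

(c)⇒(a). For $a\in X$ and $\|v\|\le1$, put $g_{a,v}(x)=\langle v,x\rangle-\kappa D_h(x,a)$, and define
$$f(x):=\sup_{a\in X,\ \|v\|\le1}\Big\{g_{a,v}(x)-\max_{A}g_{a,v}\Big\}.$$
Then $f\le0$ on $A$. The function $f+\kappa h$ is a supremum of affine functions with bounded coefficients, so it is convex and Lipschitz.

The choice $(a,v)=(x,0)$ gives $f(x)\ge\kappa\min_{y\in A}D_h(y,x)$. Hence $f=0$ on $A$ and $f>0$ on $X\setminus A$.

For $x\in X\setminus A$, take $y\in\operatorname{proj}_A(x)$ and $v=(x-y)/d_A(x)$. By (3.2), the maximum of $g_{y,v}$ over $A$ is attained at $y$, so
$$f(x)\ge d_A(x)-\kappa D_h(x,y).$$
Thus there is $\varepsilon>0$ such that $f\ge d_A/2$ at all points of $X$ with $d_A\le\varepsilon$. On the compact set $X\cap\{d_A\ge\varepsilon\}$, the ratio $f/d_A$ is continuous and positive. Therefore $f$ is sharp. ∎

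**Corollary 3.2 (WDC property and the planar case).** *Under Assumption 1.1, the set $\mathcal X^*$ is WDC. If $n=2$, then $\operatorname{dist}(\cdot;\mathcal X^*)$ is DC.*

*Proof.* Let $A=\mathcal X^*$. Condition (3.2) does not involve $X$. By Theorem 3.1, we may therefore enlarge $X$ and change $f$ so that $A\subseteq\operatorname{int}X$ and $f^*=0$.

Let $x\in\operatorname{int}X\setminus A$ and $y\in\operatorname{proj}_A(x)$, and let $\zeta$ be a Clarke subgradient of $f$ at $x$. Then $\zeta+\rho\nabla h(x)$ is a subgradient of the convex function $f+\rho h$, so
$$\mu d_A(x)\le f(x)\le\|\zeta\|\,d_A(x)+\rho D_h(y,x).$$
Consequently, $\|\zeta\|\ge\mu/2$ whenever $f(x)$ is small enough.

Take $\varepsilon>0$ smaller than the minimum of $f$ on the boundary of $X$. The function equal to $\min\{f,\varepsilon\}$ on $X$ and to $\varepsilon+d_X$ outside $X$ is locally DC, so it is a DC aura of $A$. The last assertion follows from the theorem of [13] that the distance to a nonempty WDC subset of $\mathbb R^2$ is a DC aura of that set. ∎

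**Remark 3.3 (Nonsmooth reference functions are needed).** Suppose that $d_A+H$ is convex near $x\notin A$, with $H$ differentiable. Then $d_A$ has a Fréchet subgradient at $x$. This subgradient equals $(x-y)/d_A(x)$ for every $y\in\operatorname{proj}_A(x)$, so the nearest point is unique.

Uniqueness already fails for $f(x)=(-x_2-|x_1|^{4/3})_+$ on $[-1,1]^2$, which is sharp and weakly convex relative to $|x_1|^{4/3}+x_2^2$. For small $t>0$, the origin is not a nearest minimizer to $(0,-t)$. By symmetry, there are at least two nearest minimizers.

## 4 Distance to the solution set

### 4.1 Kernels with integrable curvature profile

In this subsection, Assumption 1.1 holds, $A=\mathcal X^*$, $d=d_A$, $\kappa=\rho/\mu$, and $1\le q<2$. The first lemma bounds the nonconvexity of $d^q$ at a point by the convexity of $\psi_A$.

**Lemma 4.1 (Basic inequality).** *Let $x\notin A$, $y\in\operatorname{proj}_A(x)$ and $v=(x-y)/d(x)$. Suppose that*
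$$R\ge d(x)\quad\text{and}\quad\mathbb B(y+Rv;R)\cap A=\emptyset.\tag{4.1}$$
*Then, for every $c\ge qR^{q-2}$, the function $d^q+c\,\psi_A$ has an affine minorant that is exact at $x$.*

*Proof.* For $x'\in\mathbb R^n$, put
$$\Delta(x'):=\psi_A(x')-\psi_A(x)-\langle y,x'-x\rangle=\tfrac12\big(\|x'-y\|^2-d^2(x')\big)\ge0 .$$
We claim that
$$\langle v,x'-y\rangle\le d(x')+\Delta(x')/R.\tag{4.2}$$
If $d(x')\le R$, then (4.1) gives $0\le R-d(x')\le\|x'-y-Rv\|$, and squaring yields (4.2). If $d(x')>R$, then $\Delta(x')\ge R\big(\|x'-y\|-d(x')\big)$, which again yields (4.2).

The left side of (4.2) equals $d(x)+\langle v,x'-x\rangle$. Using convexity of $t\mapsto t^q$ and $d(x)\le R$, we obtain
$$d^q(x')\ge d^q(x)+q\,d^{q-1}(x)\langle v,x'-x\rangle-qR^{q-2}\Delta(x').$$
Adding $c\,\psi_A(x')$ to both sides proves the lemma. ∎

A small radius in (4.1) is unavoidable only where the kernel is strongly curved. The next lemma shows that all nearest points then lie in one connected region of high curvature.

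**Lemma 4.2 (Location of nearest points).** *For every $x\notin A$, there are $y\in\operatorname{proj}_A(x)$, a radius $R$ satisfying (4.1), and a connected set $C$ with $\operatorname{proj}_A(x)\subseteq C\subseteq X$ such that $\Theta_h\ge1/(2\kappa R)$ on $C$.*

*Proof.* There are two cases: (i) $x$ has one nearest point; (ii) it has several.

In Case (i), let $y$ be the nearest point and put $R_0=1/(2\kappa\Theta_h(y))$, with $1/\infty=0$. By (3.2), we have $2R_0\langle v,y'-y\rangle\le\|y'-y\|^2$ for all $y'\in A$. This says that $\mathbb B(y+R_0v;R_0)$ misses $A$. Take $R=\max\{d(x),R_0\}$ and $C=\{y\}$.

In Case (ii), take $R=d(x)$, and let $C$ be the union of all segments joining two nearest points. Let $y\ne y'$ be nearest points and put $\ell=\|y'-y\|$. Then $\langle v,y'-y\rangle=\ell^2/(2R)$, so (3.2) gives $\Theta_h(y)\ge1/(2\kappa R)$.

For $z=(1-t)y+ty'$ with $0<t<1$, we have $\|x-z\|^2=R^2-t(1-t)\ell^2$. Together with (3.1), this gives
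$$\frac{t(1-t)\ell^2}{2R}\le R-\|x-z\|\le d(z)\le\kappa\,\Theta_h(z)\,t(1-t)\ell^2 .$$
Hence $\Theta_h(z)\ge1/(2\kappa R)$ as well. ∎

We now build a reference function from the Asplund functions of the pieces of $A$ that lie in these regions.

**Theorem 4.3 (Integral test).** *Let Assumption 1.1 hold, let $1\le q<2$, and suppose that (1.2) is satisfied. Then there is a Lipschitz convex function $H:\mathbb R^n\to\mathbb R$ such that $\operatorname{dist}^q(\cdot;\mathcal X^*)+H$ is convex on $\mathbb R^n$.*

*Proof.* For $j\ge1$, cover $\{y\in X:\Theta_h(y)>2^j\}$ by open sets of total diameter at most $\Lambda_h(2^j)+4^{-j}$. Passing to convex hulls, we may assume that they are convex. Let $\mathcal V_j$ be the family of connected components of their union that meet $A$. Any two points of a component are joined by a finite chain of distinct overlapping members of the cover. Therefore
$$\sum_{V\in\mathcal V_j}\operatorname{diam}V\le\Lambda_h(2^j)+4^{-j}.\tag{4.3}$$
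Let $\mathcal V_0$ consist of one open ball containing $X$.

For each $V$, choose $a_V\in A\cap V$ and set
$$H_V(x):=\psi_{A\cap V}(x)-\psi_{A\cap V}(0)-\langle a_V,x\rangle .$$
By (2.1), $H_V$ is convex, vanishes at the origin, and is Lipschitz with constant $\operatorname{diam}V$. Define
$$H:=\sum_{j\ge0}c_j\sum_{V\in\mathcal V_j}H_V,\qquad c_j:=q\,(2^{j+2}\kappa)^{2-q}.$$
Since $\Lambda_h$ is nonincreasing,
$$2^{j(2-q)}\Lambda_h(2^j)\le2\int_{2^{j-1}}^{2^j}t^{1-q}\Lambda_h(t)\,dt .$$
By (1.2) and (4.3), the Lipschitz constants of the terms of $H$ are summable. Thus $H$ is finite, convex and Lipschitz.

We apply Fact 2.4 to $d^q+H$. At $x\in A$, the zero function is an exact minorant of $d^q$, and $H$ has a subgradient. So the hypothesis holds at $x$.

Let $x\notin A$, and take $R$ and $C$ from Lemma 4.2. Let $j\ge0$ be the least integer with $1/(2\kappa R)\le2^{j+1}$. Then $c_j\ge qR^{q-2}$. If $j\ge1$, then $\Theta_h>2^j$ on the connected set $C$, so $C$ lies in a single $V\in\mathcal V_j$. The same conclusion is trivial for $j=0$.

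The compact set $A\setminus V$ contains no nearest point of $x$. Hence $\psi_{A\cap V}=\psi_A$ near $x$. By Lemma 4.1, $d^q+c_jH_V$ has a local affine minorant that is exact at $x$. The remainder $H-c_jH_V$ is finite and convex, so it has one too. Fact 2.4 completes the proof. ∎

### 4.2 Kernels with large curvature across a segment

In this subsection, $n\ge3$, $X=[-1,1]^n$, and $h$ is a Legendre kernel that is finite on $\mathbb R^n$. We write $x=(\hat x,x_n)$ with $\hat x\in\mathbb R^{n-1}$.

The construction starts from the half-space $\{x_n\ge0\}$. If $h$ has curvature of order $1/\delta$ in the direction $e_2$, we can cut a shallow cylindrical groove of radius $\delta$ along $e_1$. Each point of the axis of the cylinder then has a whole arc of nearest points.

We place small spikes in the groove. Their tips are far enough apart that the spikes need only a tiny weak convexity constant. Their first coordinates, however, are much more closely spaced. The distance along the axis depends only on these first coordinates, so it acquires many kinks.

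**Lemma 4.4 (A groove with spikes).** *Let $I=[s_0,s_0+\ell]$ with $\ell>0$, and let $0<\delta\le1$. Suppose that $h(x)-x_2^2/\delta$ is strongly convex on an open convex neighborhood $W$ of the segment $Ie_1$. Then there are $\varepsilon\in(0,\delta/4]$, $\eta\in(0,\delta)$, an integer $N\ge\ell/\delta$, and a continuous function $\chi:\mathbb R^n\to[0,\varepsilon]$ with compact support in $W$ such that the following hold.*

**(a)** *$\chi+h$ is convex on $\mathbb R^n$.*

**(b)** *$\chi(\hat x,x_n)=\chi(\hat x,0)$ whenever $|x_n|\le\varepsilon$.*

**(c)** *If $A\subseteq\{x_n\ge0\}$ is closed and $A\cap W=\{x\in W:x_n\ge\chi(x)\}$, then*
$$d_A^2\big(se_1-(\delta-\eta)e_n\big)=\delta^2+m(s)^2\qquad(s\in I),\tag{4.4}$$
*where $m(s)$ is the distance from $s$ to the grid $\{s_0+i\ell/N:0\le i\le N\}$.*

*Proof.* Choose $\sigma\in(0,1]$ such that $h(x)-x_2^2/\delta-2\sigma\|x\|^2$ is convex on $W$. Put $Q_r=Ie_1+[-r,r]^n$, and choose $\varepsilon\in(0,\delta/4]$ with $Q_{2\varepsilon}\subseteq W$. For a large integer $K$, set
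$$N=K^3,\qquad a=\frac{\ell}{K^3},\qquad b=\frac{\ell}{K^2},\qquad\eta=\delta-\sqrt{\delta^2-\ell^2/K^2}.$$
We fix $K$ so large that
$$\frac{2\ell}{K}\le\varepsilon,\qquad\eta+\frac{b^2}4<\sigma\varepsilon^2,\qquad\sigma\delta b\ge2a.\tag{4.5}$$
In particular, $N\ge\ell/\delta$.

For $0\le i\le N$, let
$$z_i=(s_i,u_i):=\big(s_0+ia,\ (i\bmod K)\,b\big)\in\mathbb R^2 .$$
Then $0\le u_i\le\ell/K$. Distinct points $z_i$ are at least $b$ apart: their second coordinates differ by at least $b$ if their residues differ, and their first coordinates do so otherwise.

Let $\theta(r)=r(b-r)$ for $0\le r\le b/2$, and $\theta(r)=b^2/4$ for $r\ge b/2$. Define
$$\omega(z):=\theta\big(\min_i\|z-z_i\|\big),\qquad z\in\mathbb R^2 .$$
We claim that $\omega+\|\cdot\|^2$ is convex. For every $i$,
$$\omega(z)\ge b\|z-z_i\|-\|z-z_i\|^2,\tag{4.6}$$
with equality if $\|z-z_i\|\le b/2$. Indeed, the right side never exceeds $b^2/4$. If another point $z_k$ is at distance $r<b/2$ from $z$, then $\|z-z_i\|\ge b-r$, and the right side is at most $r(b-r)$.

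After adding $\|z\|^2$, the right side of (4.6) becomes convex. Outside the closed discs of radius $b/2$ about the $z_i$, the function $\omega$ is locally constant. The claim follows from Fact 2.4.

On $Q_{2\varepsilon}$, define
$$g(x):=\sqrt{\delta^2-x_2^2}-\delta+\eta+\sigma\,\omega(x_1,x_2)-\sigma\,d_{Q_\varepsilon}^2(x).$$
Put $\chi=g_+$ on $Q_{2\varepsilon}$ and $\chi=0$ elsewhere. By (4.5), we have $g\le\varepsilon$, and $g<0$ near the boundary of $Q_{2\varepsilon}$. Thus $\chi$ is continuous and has the required range and support.

(a) For $|u|\le\delta/2$, the second derivative of $\sqrt{\delta^2-u^2}$ is at least $-2/\delta$. Together with the claim and (2.1), this shows that $g(x)+x_2^2/\delta+2\sigma\|x\|^2$ is convex on $Q_{2\varepsilon}$. Hence so are $g+h$ and $\chi+h=\max\{g+h,h\}$. It follows that $\chi+h$ is locally convex on $\mathbb R^n$, and therefore convex.

(b) For $|x_n|\le\varepsilon$, neither $g(x)$ nor the membership of $x$ in $Q_{2\varepsilon}$ depends on $x_n$.

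(c) Fix $s\in I$, and write $c=se_1-(\delta-\eta)e_n$ and $m=m(s)\le a/2$. The tips
$$p_i:=s_ie_1+u_ie_2+\Big(\sqrt{\delta^2-u_i^2}-\delta+\eta\Big)e_n$$
have last coordinate in $[0,\eta]$ and lie in $Q_\varepsilon$. That coordinate equals $\chi(p_i)$, so $p_i\in A$. Since $\|p_i-c\|^2=\delta^2+(s_i-s)^2$, we obtain $d_A^2(c)\le\delta^2+m^2$.

Suppose now that some $x\in A$ satisfies $\|x-c\|^2<\delta^2+m^2$. Since $x_n\ge0$,
$$\|x-se_1\|^2\le\|x-c\|^2-(\delta-\eta)^2<\frac{\ell^2}{K^2}+m^2\le\varepsilon^2 .$$
Hence $x\in Q_\varepsilon$, and $x_n\ge g(x)$ reads
$$x_n+\delta-\eta\ge\sqrt{\delta^2-x_2^2}+\sigma\,\omega(x_1,x_2).$$
Put $r=|x_1-s|$. Squaring and using $2\sqrt{\delta^2-x_2^2}\ge\delta$, we get
$$\|x-c\|^2\ge\delta^2+r^2+\sigma\delta\,\omega(x_1,x_2).\tag{4.7}$$
In particular, $r<m$. Every $z_i$ is at distance at least $m-r$ from $(x_1,x_2)$, and $m-r\le b/2$. By (4.5),
$$\sigma\delta\,\omega(x_1,x_2)\ge\tfrac12\sigma\delta b\,(m-r)\ge a(m-r)\ge m^2-r^2 .$$
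Then (4.7) gives $\|x-c\|^2\ge\delta^2+m^2$, a contradiction. ∎

We next combine infinitely many grooves in one problem.

**Proposition 4.5 (A sequence of grooves).** *Let $J\subseteq\{1,2,\dots\}$. For $j\in J$, let $I_j\subseteq[\frac1{2j+1},\frac1{2j}]$ be a compact interval of length $\ell_j>0$ such that $h(x)-2^jx_2^2$ is strongly convex on a convex neighborhood of $I_je_1$.*

*Then there are a compactly supported function $\phi:\mathbb R^{n-1}\to[0,\infty)$, with $\phi(0)=0$ and $\phi+h(\cdot,0)$ convex, and an $f$ satisfying Assumption 1.1 with $\rho=1$, $\mu=\frac12$ and $\mathcal X^*=X\cap\operatorname{epi}\phi$. They have the following property. If $0<q<2$ and*
$$\sum_{j\in J}2^{j(2-q)}\ell_j=\infty,\tag{4.8}$$
*then neither $\operatorname{dist}^q(\cdot;\mathcal X^*)$ nor $\operatorname{dist}^q(\cdot;\operatorname{gph}\phi)$ is DC on any ball centered at the origin.*

*Proof.* Choose the neighborhoods $W_j$ open, convex, contained in $X\cap\{x_1>0\}$, and with pairwise disjoint projections onto the first axis. Lemma 4.4 with $\delta_j=2^{-j}$ provides $\varepsilon_j,\eta_j,N_j$ and $\chi_j$.

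The series $\chi=\sum_j\chi_j$ converges uniformly. Its terms have disjoint compact supports, so adding $h$ to a partial sum gives a locally convex, hence convex, function. In the limit, $\chi+h$ is convex. Set
$$f(x):=\big(\chi(x)-x_n\big)_+,\qquad\phi(\hat x):=\chi(\hat x,0).$$
Then $f+h$ and $\phi+h(\cdot,0)$ are convex.

On each line parallel to $e_n$, we have $\chi=\chi_j$ for a single $j$. If $x_n\ge-\varepsilon_j$, then Lemma 4.4(b) and $\chi_j\le\varepsilon_j$ give $f(x)=(\phi(\hat x)-x_n)_+$. If $x_n<-\varepsilon_j$, then $f(x)\ge-x_n\ge\frac12(\phi(\hat x)-x_n)>0$. Hence $\{f=0\}=\operatorname{epi}\phi$. Since $0\le\phi\le1$,
$$f(x)\ge\tfrac12\big(\phi(\hat x)-x_n\big)_+\ge\tfrac12\operatorname{dist}(x;\mathcal X^*)\qquad(x\in X).$$

We now thread one curve through the axes of all the grooves. Put $\eta_j=0$ for $j\notin J$. Define $\zeta:[0,\frac12]\to\mathbb R$ by $\zeta(0)=0$ and $\zeta=2^{-j}-\eta_j$ on $[\frac1{2j+1},\frac1{2j}]$. Across each gap, interpolate by a rescaled copy of $3t^2-2t^3$. On the $j$-th gap,
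$$|\zeta'|=O(j^22^{-j}),\qquad|\zeta''|=O(j^42^{-j}).$$
Therefore $\gamma(s):=se_1-\zeta(s)e_n$ has a Lipschitz derivative, and $\gamma(0)=0$.

Lemma 4.4(c) applies both to $\mathcal X^*$ and to $\operatorname{epi}\phi$. For $s\in I_j$, the point $\gamma(s)$ lies below the graph, so its distances to the graph and to the epigraph agree. Thus (4.4) holds on $I_j$ for $A=\mathcal X^*$ and for $A=\operatorname{gph}\phi$.

Put $a_j=\ell_j/N_j\le\delta_j$. At each of the $N_j$ midpoints of the grid in $I_j$, the derivative of $d_A^q\circ\gamma$ drops by $qa_j(\delta_j^2+a_j^2/4)^{q/2-1}$. These jumps add up to
$$q\,\ell_j\big(\delta_j^2+a_j^2/4\big)^{q/2-1}\ge\tfrac q2\,2^{j(2-q)}\ell_j .$$
Under (4.8), the sum of the jumps is infinite on every interval $[0,a]$ with $0<a\le\frac12$. Fact 2.5 gives the conclusion. ∎

### 4.3 Optimality of the integral test and power kernels

Condition (4.8) is a dyadic form of the failure of (1.2). The next theorem makes this precise.

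**Theorem 4.6 (Optimality of the integral test).** *Let $n\ge3$, $X=[-1,1]^n$, $1\le q<2$, and let $\lambda:[1,\infty)\to(0,\infty)$ be nonincreasing. The following are equivalent.*

**(a)** *$\operatorname{dist}^q(\cdot;\mathcal X^*)$ is DC whenever Assumption 1.1 holds and $\Lambda_h(t)\le\lambda(t)$ for all $t\ge2$.*

**(b)** *$\int_1^\infty t^{1-q}\lambda(t)\,dt<\infty$.*

*If (b) fails, there is a counterexample whose kernel is strongly convex, is $C^\infty$ away from the origin, and has a $\nu$-Hölder gradient on $X$ for every $\nu<1$.*

*Proof.* Theorem 4.3 shows that (b) implies (a). Suppose that (b) fails, and put
$$c=2^{2-q},\qquad\lambda_j=\min\Big\{\lambda(2^{j+1}),\frac1{2j(2j+1)}\Big\},\qquad r_j=\lambda_j-\lambda_{j+1}\ge0 .$$
Splitting the integral dyadically gives $\sum_jc^j\lambda(2^{j+1})=\infty$. Since $c^j/j^2\to\infty$, also $\sum_jc^j\lambda_j=\infty$. From $\lambda_j=\sum_{i\ge j}r_i$, we deduce
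$$\sum_ic^ir_i\ge\frac{c-1}{c}\sum_jc^j\lambda_j=\infty.\tag{4.9}$$

Let $J=\{j:r_j>0\}$. For $j\in J$, let $I_j$ be the closed interval of length $r_j/2$ with the same center as $[\frac1{2j+1},\frac1{2j}]$. Let $B_j$ be the open ball of diameter $r_j$ with the same center as $I_je_1$. These balls are disjoint and accumulate only at the origin.

Choose a smooth function $\beta_j:\mathbb R^n\to[0,1]$ with compact support in $B_j$ that equals $1$ near $I_je_1$. Choose a smooth $\xi_j:\mathbb R\to\mathbb R$ with $\xi_j(0)=\xi_j'(0)=0$ and $0\le\xi_j''\le2^{j+1}$, such that $\xi_j''=2^{j+1}$ near $0$ and $\xi_j''=0$ outside $[-w_j,w_j]$. Set
$$k_j(x)=\beta_j(x)\xi_j(x_2),\qquad E_j(x)=\nabla^2k_j(x)-\beta_j(x)\xi_j''(x_2)\,e_2e_2^T .$$
As $w_j\downarrow0$, the functions $k_j$, $\nabla k_j$ and $E_j$ tend to zero uniformly. Fix $w_j$ so small that, everywhere,
$$\|\nabla k_j\|\le2^{-j^2},\qquad\|E_j\|\le2^{-j},\qquad0\le k_j\le2^{-j}\operatorname{dist}^2\big(\operatorname{supp}\beta_j;\mathbb R^n\setminus B_j\big).\tag{4.10}$$

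Define $h=\|\cdot\|^2+\sum_{j\in J}k_j$. This function is $C^1$, and it is smooth away from the origin. It is strongly convex because the Hessians of its partial sums are at least the identity. Hence $h$ is a Legendre kernel. The $\nu$-Hölder constant of $\nabla k_j$ is at most $(2^{1-j^2})^{1-\nu}2^{(j+2)\nu}$, which is summable for every $\nu<1$.

By (4.10), we have $D_{k_j}(x,y)\le(2^j+2^{-j})\|x-y\|^2$ for all $x,y$. For $y\notin B_j$, we have the better bound
$$D_{k_j}(x,y)=k_j(x)\le2^{-j}\|x-y\|^2 .$$
Thus $\Theta_h\le2$ outside the balls, and $\Theta_h\le2+2^j\le2^{j+1}$ on $B_j$. Given $t\ge2$, let $i$ be the least integer with $2^{i+1}>t$. Then
$$\Lambda_h(t)\le\sum_{j\ge i}r_j=\lambda_i\le\lambda(2^{i+1})\le\lambda(t).$$

Finally, $h(x)=\|x\|^2+2^jx_2^2$ near $I_je_1$. By (4.9) and Proposition 4.5, assertion (a) fails. ∎

For the usual power kernels, the preceding results give a complete answer.

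**Theorem 4.7 (Sums of powers of block norms).** *Split the coordinates of $\mathbb R^n$ into $m$ nonempty blocks $x_{[1]},\dots,x_{[m]}$. Let $X=[-1,1]^n$ and*
$$h(x)=\sum_{i=1}^m\|x_{[i]}\|^{p_i},\qquad1<p_i\le2 .$$

**(a)** *If $n\le2$, or $m=1$, or all $p_i=2$, then $\operatorname{dist}(\cdot;\mathcal X^*)$ is DC for every $f$ satisfying Assumption 1.1.*

**(b)** *In all other cases, there is one $f$ satisfying Assumption 1.1, with $0\in\mathcal X^*$, such that $\operatorname{dist}^q(\cdot;\mathcal X^*)$ fails to be DC near the origin for every $0<q<2$.*

*Proof.* (a) If all $p_i=2$, then $\Lambda_h$ vanishes for large $t$. If $m=1$ and $p_1<2$, Example 2.2 applies. In both cases Theorem 4.3 gives the claim. The remaining case $n=2$ is Corollary 3.2.

(b) Relabel the coordinates so that $x_2$ belongs to a block $i$ with $p_i<2$ and $x_1$ belongs to another block.

For $1<p\le2$, the function $\|y\|^p$ is $C^1$, and the eigenvalues of its Hessian at $y\ne0$ are at least $p(p-1)\|y\|^{p-2}$. It is therefore strongly convex on $\mathbb B(0;r)$ with modulus $p(p-1)r^{p-2}$.

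Consequently, for each $j$ there is $r>0$ such that $h(x)-2^jx_2^2$ is strongly convex on $\{x\in\operatorname{int}X:\|x_{[i]}\|<r\}$. Apply Proposition 4.5 with $I_j=[\frac1{2j+1},\frac1{2j}]$ for all $j\ge1$. Since $\ell_j=1/(2j(2j+1))$, condition (4.8) holds for every $q<2$. ∎

**Corollary 4.8 (DC graphs and WDC sets).** *Let $n\ge3$ and $1<p<2$.*

**(a)** *There is a compactly supported DC function $\phi:\mathbb R^{n-1}\to\mathbb R$, with $\phi+\sum_{i<n}|x_i|^p$ convex, such that $\operatorname{dist}^q(\cdot;\operatorname{gph}\phi)$ is not DC for any $0<q<2$.*

**(b)** *There is a compact WDC set $A\subseteq\mathbb R^n$ such that $d_A^q$ is not DC for any $0<q<2$. In particular, $d_A$ is not a DC aura of $A$.*

*Proof.* Take $h(x)=\sum_{i=1}^n|x_i|^p$ in the proof of Theorem 4.7(b). Proposition 4.5 provides both $\phi$ and $A=\mathcal X^*$, and $A$ is WDC by Corollary 3.2. ∎

## 5 Concluding remarks

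The solution sets of sharp relatively weakly convex problems are described by a Bregman form of Federer's inequality, as in the Euclidean theory. Their distance functions behave differently. From dimension three on, no Hölder exponent $\nu<1$ of $\nabla h$ guarantees that the distance is DC. What guarantees it is a bound on the one-dimensional content of the sets where $h$ is strongly curved. This is why $\|x\|^p$ and $\sum_i|x_i|^p$, whose gradients have the same Hölder exponent, give opposite answers.

These findings do not affect the convergence theorems of [14], which do not need the distance to be DC. They do show that replacing a DC constraint by an exact distance penalty can lead outside DC programming, even when a linear error bound holds.

The test (1.2) is exact among conditions that bound the curvature profile. We have not shown that it is necessary for each individual kernel. Deciding this for semialgebraic kernels in dimension $n\ge3$ is a natural next problem.

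## References

1. Asplund, E.: Differentiability of the metric projection in finite-dimensional Euclidean space. Proc. Amer. Math. Soc. **38**, 218–219 (1973)
2. Bačák, M., Borwein, J.M.: On difference convexity of locally Lipschitz functions. Optimization **60**, 961–978 (2011)
3. Bangert, V.: Sets with positive reach. Arch. Math. **38**, 54–57 (1982)
4. Clarke, F.H., Stern, R.J., Wolenski, P.R.: Proximal smoothness and the lower-$C^2$ property. J. Convex Anal. **2**, 117–144 (1995)
5. Davis, D., Drusvyatskiy, D., MacPhee, K.J., Paquette, C.: Subgradient methods for sharp weakly convex functions. J. Optim. Theory Appl. **179**, 962–982 (2018)
6. Federer, H.: Curvature measures. Trans. Amer. Math. Soc. **93**, 418–491 (1959)
7. Fu, J.H.G., Pokorný, D., Rataj, J.: Kinematic formulas for sets defined by differences of convex functions. Adv. Math. **311**, 796–832 (2017)
8. Hartman, P.: On functions representable as a difference of convex functions. Pacific J. Math. **9**, 707–713 (1959)
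9. Jiang, C., Bi, J., Zhang, S.: On nonsmooth and relatively weakly convex minimization. arXiv:2608.28530 (2026)
10. Laude, E., Ochs, P., Cremers, D.: Bregman proximal mappings and Bregman–Moreau envelopes under relative prox-regularity. J. Optim. Theory Appl. **184**, 724–761 (2020)
11. Pokorný, D., Rataj, J.: Normal cycles and curvature measures of sets with d.c. boundary. Adv. Math. **248**, 963–985 (2013)
12. Pokorný, D., Zajíček, L.: On sets in $\mathbb R^d$ with DC distance function. J. Math. Anal. Appl. **482**, 123536 (2020)
13. Pokorný, D., Zajíček, L.: Remarks on WDC sets. Comment. Math. Univ. Carolin. **62**, 81–94 (2021)
14. Rahimi, M., Ahookhosh, M.: Relative weak convexity and projected subgradient methods: analysis and convergence. arXiv:2606.30138 (2026)
15. Zhang, S., He, N.: On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781 (2018)
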